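\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times,fullpage}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\calF}{\mathcal{F}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mypar}[1]{\smallskip\noindent\textbf{#1:}}

\begin{document}

\title{Privacy Amplification for Poisson Sampling\\ under Arbitrary Batch Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show how to enforce any downward-closed constraint on the batches of DP-SGD while keeping the privacy accounting of Poisson sampling, even when feasibility depends on private data. The price is a factor $c(\sigma)$ in the sampling rate, which depends only on the noise multiplier $\sigma$. It is at least $0.8$ for $\sigma\le 1$ and is $\Theta(1/\sigma)$ for large $\sigma$. We prove that for some constraints every sampler must lose a factor polynomial in $\sigma$. For token budgets and sequence packing, we make the factor arbitrarily close to $1$ at every $\sigma$.
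\end{abstract}

\section{Introduction}

The usual accounting for DP-SGD \cite{abadi} assumes Poisson sampled batches, but hardware cannot process every batch that Poisson sampling might produce. Previous work addresses a cap on the number of examples. Chua et al.\ \cite{chua} truncate oversized batches and charge the overflow probability to $\delta$. Ganesh \cite{ganesh} gives dominating pairs for the truncated mechanism, in which the sensitivity doubles on overflow and the guarantee depends on the dataset size $n$; see \cite{dongganesh} for an extension to correlated noise. Feldman, McMillan and Talwar \cite{fmt} remove both drawbacks by adding a random number of dummy examples before truncating, and accounting for the noisy count as well as the noisy sum.

These analyses rely on all examples taking the same amount of space. Often they do not. A batch of documents must fit a token budget or pack into a fixed number of rows, and a batch routed to several devices or experts must fit the buffer of each. Whether a batch fits then depends on its private contents. The overflow probability can be anything, so it cannot be charged to $\delta$. One example can displace many others, so truncation can do much worse than double the sensitivity.

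The goal of this paper is to find what it costs to enforce a general constraint, assuming only that subsets of feasible batches are feasible. We redraw an infeasible batch instead of truncating it, and prove the following.
\begin{itemize}
\item \textbf{Every constraint can use the Poisson accountant} (Theorem~\ref{thm:main}). With sampling rate about $c(\sigma)p$, the mechanism is dominated by the standard pairs for Poisson sampling at rate $p$. This holds for every constraint and every dataset, under the add-remove, zero-out and replace-one adjacencies. We have $c(\sigma)\ge 0.8$ for $\sigma\le1$ and $c(\sigma)\ge 0.96$ for $\sigma\le 1/2$.
\item \textbf{Little else is lost} (Theorem~\ref{thm:waste}). If a Poisson batch is feasible with constant probability, redrawing takes $O(1)$ attempts and costs $O(\sqrt{np})$ examples.
\item \textbf{Budgets are asymptotically free} (Theorem~\ref{thm:load}). If each example uses a bounded amount of a large capacity, $c(\sigma)$ can be replaced by $1-o(1)$ for every fixed $\sigma$.
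\item \textbf{General constraints are not} (Theorem~\ref{thm:lower}). For some constraints, every sampler with the Poisson guarantee uses only $O(\sigma^{-1/25}np)$ examples in expectation, on a dataset where a Poisson batch would have been feasible with probability $0.99$.
\end{itemize}

Poisson sampling conditioned on feasibility is a classical distribution, familiar from loss networks \cite{kelly}. Rules for making a Poisson sample feasible are known as contention resolution schemes \cite{cvz}, and Aminian, Niazadeh and Nuti \cite{ann} build such schemes from this distribution by studying the probability that an element can be added. The same probability appears in our analysis. We take random stopping, which bounds the expected running time, from Liu and Talwar \cite{liutalwar}. Our lower bound is related in spirit to sensitivity lower bounds for approximation algorithms \cite{fy,fhy}, and uses an expander in the manner of derandomized graph products \cite{afwz}. To our knowledge, no amplification theorem or lower bound for general batch constraints was previously available.

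\section{Problem Statement}

Datasets and batches are finite subsets of a universe $\calX$ of examples; duplicates can be given distinct identifiers. For $x\notin S$ we write $S+x$ for $S\cup\{x\}$. A query is a map $f$ from $\calX$ to the $\ell_2$-unit ball of $\mathbb{R}^d$, such as a clipped gradient.

\begin{definition}
A \textbf{constraint} is a family $\calF$ of batches, called feasible, that contains $\emptyset$ and is closed under taking subsets. An \textbf{acceptance function} for $\calF$ is a map $\phi$ from batches to $[0,1]$ that vanishes outside $\calF$, has $\phi(\emptyset)>0$, and satisfies $\phi(S+x)\le\phi(S)$ for all $S,x$.
\end{definition}

The main example of an acceptance function is the indicator $\one_\calF$. The rule $\phi$ is public. It may inspect the private contents of the batch in any way, but it does not see the rest of the dataset. Algorithm~\ref{alg} defines our mechanism.

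\begin{algorithm}[H]
\caption{$\calM_{\phi,q,\gamma,\sigma}$: Conditioned Poisson sampled vector sum}
\label{alg}
\textbf{Parameters:} Acceptance function $\phi$, rate $q\in(0,1)$, stopping probability $\gamma\in[0,1)$, noise multiplier $\sigma>0$.\\
\textbf{Inputs:} Dataset $D$, query $f$.
\begin{algorithmic}[1]
\Loop
\State With probability $\gamma$, \Return $\bot$ (the step is skipped).
\State Draw $S\subseteq D$ by including each example independently with probability $q$.
\State With probability $\phi(S)$, \Return $\calA(S):=\sum_{x\in S}f(x)+N(0,\sigma^2\mathbb{I})$.
\EndLoop
\end{algorithmic}
\end{algorithm}

The \textbf{add-remove} adjacency compares $D+x$ with $D$, with no restriction on $|D|$. The \textbf{replace-one} adjacency compares $D+x$ with $D+x'$. The \textbf{zero-out} adjacency replaces $x$ by a null example that affects neither the sum nor $\phi$. For Algorithm~\ref{alg} this is the same as removing $x$, so we do not treat it separately.

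\subsection{Dominating Pairs}

\begin{definition}
A pair of distributions $(P,Q)$ \textbf{dominates} $(P',Q')$ if for every $\alpha\ge0$,
\[\sup_E\,\{P'(E)-\alpha Q'(E)\}\le\sup_E\,\{P(E)-\alpha Q(E)\}.\]
\end{definition}

Domination is preserved when both pairs are swapped, and under adaptive composition \cite{zdw}. Let
\[N_0=N(0,\sigma^2),\qquad P_p^{\pm}=(1-p)N_0+p\,N(\pm1,\sigma^2).\]
The standard pairs for unconstrained Poisson sampling at rate $p$ are $(P_p^+,N_0)$ for add-remove and $(P_p^+,P_p^-)$ for replace-one \cite{koskela,zdw}. We reach them through the hypothesis testing view of \cite{drs}. With $\Phi$ the standard normal CDF, let
\[\beta(a)=\Phi\big(\Phi^{-1}(a)+1/\sigma\big),\qquad a\in[0,1].\]
This function is increasing and concave, with $\beta(0)=0$, $\beta(1)=1$ and $\beta(a)\ge a$. By the Neyman--Pearson lemma, for every event $E$,
\begin{equation}\label{eq:base}
\Pr[\calA(S+x)\in E]\le\beta\big(\Pr[\calA(S)\in E]\big).
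\end{equation}

\begin{definition}
A mechanism $\calM$ \textbf{meets the Poisson bound at rate $p$} if for all $D$, $x\notin D$ and events $E$,
\begin{equation}\label{eq:poisson}
\Pr[\calM(D+x)\in E]\le a+p\,(\beta(a)-a),\qquad\text{where } a=\Pr[\calM(D)\in E].
\end{equation}
\end{definition}

\begin{lemma}\label{lem:pairs}
$\calM$ meets the Poisson bound at rate $p$ if and only if $(P_p^+,N_0)$ dominates every pair $(\calM(D+x),\calM(D))$. In that case $(P_p^+,P_p^-)$ also dominates every pair $(\calM(D+x),\calM(D+x'))$.
\end{lemma}
\begin{proof}
Given $E$, let $H$ be the upper half-line with $N_0(H)=a$. The right side of \eqref{eq:poisson} equals $P_p^+(H)$, so \eqref{eq:poisson} implies the first domination. Applying \eqref{eq:poisson} to $x'$ and the complement of $E$ gives $\Pr[\calM(D+x')\in E]\ge P_p^-(H)$, which implies the second.

Conversely, $P_p^+-\alpha N_0$ is maximized on a half-line. So the first domination bounds the left side of \eqref{eq:poisson} by every tangent line of the right side, which is a concave function of $a$.
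\end{proof}

\section{Our Analysis}

\subsection{Arbitrary Constraints}

For $0<a<1$ define
\[\Psi(a)=\max_{a\le\pi\le1}\pi\big(\beta(a/\pi)-a\big),\qquad\text{and let}\qquad c(\sigma)=\inf_{0<a<1}\frac{\beta(a)-a}{\Psi(a)}.\]

\begin{theorem}\label{thm:main}
Let $p\in(0,1]$ and $\frac{q}{1-q}\le c(\sigma)\,p$. For every constraint, acceptance function $\phi$, stopping probability $\gamma$ and query $f$, the mechanism $\calM_{\phi,q,\gamma,\sigma}$ meets the Poisson bound at rate $p$. Moreover,
\begin{equation}\label{eq:c}
1-\left(\frac{\Phi(-\frac1{2\sigma})}{\Phi(\frac1{2\sigma})}\right)^2\ \le\ c(\sigma)\ \le\ \min\left\{1,\ \frac{\sqrt{8/\pi}}{\sigma}\right\}.
\end{equation}
\end{theorem}

The lower bound in \eqref{eq:c} decreases in $\sigma$, exceeds $0.8$ at $\sigma=1$ and $0.96$ at $\sigma=1/2$, and is always at least $1-e^{-1/(4\sigma^2)}$. The ratio of the two bounds tends to $1$ as $\sigma\to\infty$.

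\begin{proof}
Write $\calM$ for the mechanism, and fix $D$, $x\notin D$ and an event $E$. Let $a=\Pr[\calM(D)\in E]$ and $a'=\Pr[\calM(D+x)\in E]$. The \emph{outcome} of a run is either $\bot$ or the accepted batch. For batches $S\subseteq D$ with $\phi(S)>0$, and for $\bot$, define
\[F(S)=\Pr[\calA(S)\in E],\quad u(S)=\frac{\phi(S+x)}{\phi(S)},\qquad F(\bot)=\one[\bot\in E],\quad u(\bot)=1.\]
We regard $F$ and $u$ as random variables, evaluated at the outcome of a run on $D$. Both lie in $[0,1]$, and $\E F=a$.

\begin{lemma}\label{lem:structure}
With $\pi=\E u$,
\[a'-a\le\frac{q}{1-q+q\pi}\,\E\big[u\,(\beta(F)-a)\big].\]
\end{lemma}
\begin{proof}
One pass through the loop on $D$ ends in $\bot$ with probability $w(\bot)=\gamma$, and in the batch $S$ with probability
\[w(S)=(1-\gamma)\,q^{|S|}(1-q)^{|D|-|S|}\phi(S).\]
The passes are independent, so the law of the outcome is proportional to $w$.

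Now consider the weights on $D+x$. If $\phi(S)>0$, then $S$ has weight $(1-q)w(S)$ and $S+x$ has weight $q\,u(S)w(S)$. If $\phi(S)=0$, both have weight zero, because $\phi$ is nonincreasing. The weight of $\bot$ is still $\gamma=(1-q)w(\bot)+q\,u(\bot)w(\bot)$. Put $F^+(S)=\Pr[\calA(S+x)\in E]$ and $F^+(\bot)=F(\bot)$. Then
\begin{equation}\label{eq:exact}
a'=\frac{(1-q)a+q\,\E[uF^+]}{1-q+q\pi}=a+\frac{q\,\E[u(F^+-a)]}{1-q+q\pi}.
\end{equation}
Finally, $F^+\le\beta(F)$ wherever $u>0$, by \eqref{eq:base}.
\end{proof}

The constraint enters this bound only through the joint law of $u$ and $F$. The next lemma handles all joint laws at once.

\begin{lemma}\label{lem:key}
For any $[0,1]$-valued random variables $v$ and $F$ with $\E F=a$,
\[\E\big[v\,(\beta(F)-a)\big]\le\frac{\beta(a)-a}{c(\sigma)}.\]
\end{lemma}
\begin{proof}
Let $\pi=\E v$. The left side is zero if $\pi=0$ or $a\in\{0,1\}$, so assume otherwise. Jensen's inequality for the measure with density $v/\pi$ gives
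\[\E[v\beta(F)]\le\pi\,\beta(\E[vF]/\pi)\le\pi\,\beta(\min\{1,a/\pi\}).\]
If $\pi\ge a$, the left side of the lemma is therefore at most $\Psi(a)$. If $\pi<a$, it is at most $\pi(1-a)\le a(1-a)\le\Psi(a)$. The claim now follows from the definition of $c(\sigma)$.
\end{proof}

Together the lemmas give $a'-a\le\frac{q}{1-q}\cdot\frac{\beta(a)-a}{c(\sigma)}\le p(\beta(a)-a)$, which is \eqref{eq:poisson}.

It remains to prove \eqref{eq:c}. We have $y-a\le y(1-a)$ for $y\le1$, and $\pi\beta(a/\pi)\le\beta(a)$ by concavity. Hence $\Psi(a)\le\beta(a)(1-a)$. Writing $a=\Phi(z)$ and $G(z)=\ln\frac{\Phi(z)}{\Phi(-z)}$, we get
\[\frac{\beta(a)-a}{\Psi(a)}\ge1-\frac{a(1-\beta(a))}{(1-a)\beta(a)}=1-e^{-(G(z+1/\sigma)-G(z))}.\]
Here $G'(z)=h(z)+h(-z)$, where $h(z)=\Phi'(z)/\Phi(-z)$ is the normal hazard rate, which is convex \cite{sampford}. So $G'$ is even and convex, and its integral over an interval of length $1/\sigma$ is smallest when the interval is centered at zero. This gives the lower bound. For the upper bounds use $\Psi(a)\ge\beta(a)-a$, and then $\Psi(\frac12)\ge\frac14$ together with $\beta(\frac12)-\frac12\le\Phi'(0)/\sigma$.
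\end{proof}

\mypar{Tightness of the bound} For this sampler, the theorem fails as soon as $q>c(\sigma)p$, even for a token budget. Choose $0<a<\pi<1$ with $q\pi(\beta(a/\pi)-a)>p(\beta(a)-a)$, and take $\phi=\one_\calF$ and $\gamma=0$. Let the budget be $n$, and let $D$ consist of $n$ examples of length $1$ with query value $(0,1)$. Let $x$ have query value $(1,0)$ and length $n-s$, where $s$ is the $\pi$-quantile of $\mathrm{Binom}(n,q)$. Then $u=\one[|S|\le s]$. Take $E=(t,\infty)\times(-\infty,s]$, where $N_0((t,\infty))=a/\pi$. As $n\to\infty$ the fluctuations of $|S|$ dwarf the noise, so $F-ua/\pi$ and $F^+-u\beta(a/\pi)$ tend to zero in probability. By \eqref{eq:exact}, inequality \eqref{eq:poisson} fails for large $n$.

The closed form in \eqref{eq:c} is conservative at moderate $\sigma$. An approximate evaluation of the infimum, which we do not rely on, gives $c(1)\approx0.96$.

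\mypar{Extension to other mechanisms} The proof uses $\calA$ only through \eqref{eq:base}, and only when $S+x$ is feasible. So $\calA$ may be any mechanism that satisfies $(1/\sigma)$-Gaussian DP \cite{drs} between feasible batches. Its sensitivity on other batches may be unbounded. This covers losses that couple the examples of a batch, provided the constraint limits the influence of each example.

\subsection{Wasted Computation}

Privacy holds on all datasets. The size of the accepted batch depends on how hard the constraint is to satisfy on the dataset at hand.

\begin{theorem}\label{thm:waste}
Let $|D|=n$, let $R$ be a Poisson sample of $D$ at rate $q$, and let $Z=\E\phi(R)$.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg} returns $\bot$ with probability at most $\gamma/Z$, and draws at most $1/\max\{\gamma,Z\}$ batches in expectation.
\item[(b)] Let $q_x$ be the probability that $x$ is in the accepted batch, given that a batch is accepted. Then $q_x\le q$ for all $x\in D$, and
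\[\sum_{x\in D}(q-q_x)\le\sqrt{2nq\ln(1/Z)}.\]
\item[(c)] Let $\phi=\one_\calF$, let $\lambda=\frac q{1-q}$, and let $1\le k\le n\lambda$ be an integer. If with probability at least $1/2$ the set $R$ can be made feasible by deleting at most $k$ examples, then $\ln(1/Z)\le\ln2+k\ln(en\lambda/k)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Each pass ends the loop with probability $\gamma+(1-\gamma)Z\ge\max\{\gamma,Z\}$, and ends it in $\bot$ with probability $\gamma$.

(b) The accepted batch $S$ has density $\phi/Z\le1/Z$ with respect to the law of $R$. Given $S\setminus\{x\}$, the odds that $x\in S$ are at most $q/(1-q)$, so $q_x\le q$. For $t>0$, Jensen's inequality gives
\[e^{t(nq-\E|S|)}\le\E e^{t(nq-|S|)}\le\frac1Z\,\E e^{t(nq-|R|)}\le\frac1Z\,e^{nq(e^{-t}-1+t)}\le\frac1Z\,e^{nqt^2/2}.\]
Take logarithms, divide by $t$ and optimize.

(c) Write each such $R$ as a disjoint union $S\cup T$ with $S\in\calF$ and $|T|\le k$. Its probability is $\lambda^{|T|}$ times that of $S$. Summing over all $S$ and $T$ gives $\frac12\le Z\sum_{j\le k}(n\lambda)^j/j!\le Z(en\lambda/k)^k$.
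\end{proof}

The sum in (b) is the shortfall in the expected batch size. It also bounds the norm of the bias of the released sum, relative to $q\sum_{x\in D}f(x)$.

Suppose a Poisson sample at rate $p$ is feasible with probability at least $1/2$, and take $\phi=\one_\calF$ and the largest $q$ allowed by Theorem~\ref{thm:main}. Then $Z\ge1/2$, since $q\le p$. Counting $\bot$ as an empty batch, the expected batch size is at least
\begin{equation}\label{eq:size}
(1-2\gamma)\,\frac{c(\sigma)\,np}{1+p}-O\big(\sqrt{c(\sigma)\,np}\big).
\end{equation}

\mypar{Comparison with truncation} Suppose some truncation rule, private or not, discards at most $\theta nq\ge1$ examples of $R$ in expectation, for a small $\theta$. By Markov's inequality, (c) and (b), conditioning loses only an $O(\sqrt{\theta\log(1/\theta)})$ fraction of the batch. So it is nearly lossless whenever any truncation rule is. This comparison concerns the distribution only: $Z$ may be tiny, in which case $\gamma$ must be tinier still and redrawing is slow.

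\subsection{Load Constraints}

The hard instance for Theorem~\ref{thm:main} has one example that consumes much of the capacity. We next show that without such examples, the factor $c(\sigma)$ can be removed.

\begin{definition}
A \textbf{load} is a real function $g$ on batches with $g(\emptyset)=0$ and $0\le g(S+x)-g(S)\le1$ for all $S,x$. A load and a capacity $B\ge0$ define the constraint $\{S:g(S)\le B\}$.
\end{definition}

The number of examples is a load, and so is the number of tokens divided by the maximum length of an example. A maximum of loads is a load, so several budgets can be imposed together. For sequence packing, the minimum number of rows needed is a load. So is the value $g$ of its configuration LP, which can be computed in time polynomial in the batch size and row length, and rounded to a packing with $g+O(\log^2(2+g))$ rows \cite{kk}.

\begin{theorem}\label{thm:load}
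Fix a load $g$, a capacity $B$, and $p\in(0,1]$, $\theta\in(0,\frac12)$, $\gamma\in(0,1)$. Define
\[\eta=\theta\,c(\sigma),\qquad W=1+\frac1\eta\ln\frac1{\gamma\,\theta\,\Phi(-\sigma\ln(1/\theta))},\]
\[\phi(S)=\one[g(S)\le B]\cdot\min\big\{1,\ e^{-\eta(g(S)-B+W)}\big\}.\]
If $\frac q{1-q}\le(1-2\theta)p$, then $\calM_{\phi,q,\gamma,\sigma}$ meets the Poisson bound at rate $p$. In the notation of Theorem~\ref{thm:waste}, $Z\ge1/2$ on every dataset with $\E g(R)+\sqrt{2nq}+W\le B$.
\end{theorem}
\begin{proof}
We keep the notation of the proof of Theorem~\ref{thm:main}. Since $g$ is a load, either $u=0$ or $u\ge e^{-\eta}\ge1-\eta$. So
\[u=(1-\eta)J+\eta v,\qquad\text{where } J=\one[u>0]\text{ and }v\in[0,1].\]
Lemma~\ref{lem:key} handles $v$. For $J$, note that $u(S)=0$ forces $g(S)>B-1$, and hence $\phi(S)\le e^{-\eta(W-1)}$. The total weight of all outcomes is at least $\gamma$, so on every dataset
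\[\zeta:=\Pr[J=0]\le e^{-\eta(W-1)}/\gamma=\theta\,\Phi(-\sigma\ln(1/\theta)).\]
Using Jensen's inequality for the first term and $\beta\le1$ for the second,
\begin{equation}\label{eq:J}
\E[J(\beta(F)-a)]\le\min\{\beta(a)-a+\zeta a,\ 1-a\}.
\end{equation}

We claim that \eqref{eq:J} is at most $(\beta(a)-a)/(1-\theta)$. Let $a_0=\Phi(\sigma\ln(1/\theta)-\frac1{2\sigma})$. Then $\beta'(a_0)=\theta$ and $\zeta\le\theta(1-a_0)$.
\begin{itemize}
\item If $a\ge a_0$, concavity gives $1-\beta(a)\le\theta(1-a)$. That is, $\beta(a)-a\ge(1-\theta)(1-a)$, and the second term of \eqref{eq:J} gives the claim.
\item If $a<a_0$, concavity and the previous case give $\beta(a)-a\ge\frac a{a_0}(\beta(a_0)-a_0)\ge a(1-\theta)(1-a_0)$. So $\zeta a\le\frac\theta{1-\theta}(\beta(a)-a)$, and the first term of \eqref{eq:J} gives the claim.
\end{itemize}
Combining the bounds for $J$ and $v$,
\[\E[u(\beta(F)-a)]\le\Big(\frac1{1-\theta}+\theta\Big)(\beta(a)-a)\le\frac{\beta(a)-a}{1-2\theta},\]
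and Lemma~\ref{lem:structure} yields \eqref{eq:poisson}.

For the last statement, the Efron--Stein inequality gives $\mathrm{Var}\,g(R)\le nq$. By Chebyshev's inequality, $g(R)\le B-W$ with probability at least $1/2$, and in that case $\phi(R)=1$.
\end{proof}

\mypar{Size of the margin} We have $W=O\big(\frac{1+\sigma}\theta(\sigma^2\ln^2\frac1\theta+\ln\frac1{\gamma\theta})\big)$, with no dependence on $n$, $\delta$ or the number of steps. For fixed $\sigma$ and $\theta=\gamma=B^{-1/2}$, we give up an $\tilde O(B^{-1/2})$ fraction of the rate and of the capacity. For the special case $g(S)=|S|$, the overhead in \cite{fmt} has a better dependence on $\sigma$, and we do not claim to improve on it.

\subsection{A Lower Bound for All Samplers}

Finally, we show that no method extends Theorem~\ref{thm:load} to all constraints, even up to a constant factor. A \textbf{sampler} for $\calF$ is any randomized map $\calS$ that takes each dataset $D$ to a feasible subset of $D$. It may read all of $D$, know $p$ and $\sigma$, and use unlimited time. It does not see the query.

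\begin{theorem}\label{thm:lower}
There is a constant $c_0>0$ such that for all sufficiently large $\sigma$, all $p\in(0,1]$ and all integers $1\le K\le\exp(c_0\sigma^{1/5})$, some constraint $\calF$ on a finite universe has the following property. Let $\calS$ be a sampler for $\calF$ such that $\sum_{x\in\calS(D)}f(x)+N(0,\sigma^2)$ meets the Poisson bound at rate $p$ for every $f:\calX\to[-1,1]$. Then there is a dataset $D$ of size $n$, with $np=\Theta(K\sigma)$, such that
\begin{itemize}
\item a Poisson sample of $D$ at rate $p$ is feasible with probability at least $0.99$, and
\item $\E|\calS(D)|=O(\sigma^{-1/25}\,np)$.
\end{itemize}
All implied constants are absolute.
\end{theorem}

In the construction, a dataset encodes a string $b$. Any large batch must agree with a string close to $b$, and must therefore omit most of the examples attached to Hadamard rows nearly orthogonal to $b$. The set of such rows changes with $b$ faster than privacy allows the sampler to follow. The sampler's only option is to use few examples from every row.

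\begin{proof}
We first treat $K=1$.

\mypar{The constraint} Let $\ell$ be the largest power of $4$ with $4\ell^{5/2}\le\sigma$. Put $\Delta=\lfloor\ell^{2/5}\rfloor$ and $m=\lceil\sqrt\ell/p\rceil$, so that $\sqrt\ell\le mp\le2\sqrt\ell$. Let $H_1,\dots,H_\ell\in\{\pm1\}^\ell$ be the rows of a Hadamard matrix.

By \cite{mss}, for every $\ell$ and $\Delta\ge3$ there is a $\Delta$-regular bipartite multigraph with $\ell$ vertices on each side whose nontrivial eigenvalues are at most $2\sqrt{\Delta-1}$ in absolute value. Fix one, identify each side with $[\ell]$, and let $\Gamma(t)$ be the neighborhood of the left vertex $t$. By the expander mixing lemma, if there are no edges between a left set $U$ and a right set $V$, then
\begin{equation}\label{eq:mix}
|U|\,|V|\le4\ell^2/\Delta.
\end{equation}

An example is a tuple $(t,j,z,k)$ with $t,j\in[\ell]$, $z\in\{\pm1\}^{\Gamma(t)}$ and $k\in[m]$. We call $j$ its \emph{row} and $(t,j)$ its \emph{cell}. A batch is feasible if
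\begin{enumerate}
\item[(F1)] it has at most $4\sqrt\ell$ examples in each cell, and
\item[(F2)] there is an $h\in\{\pm1\}^\ell$ such that each of its examples $(t,j,z,k)$ has $z=h|_{\Gamma(t)}$ and $|\langle H_j,h\rangle|>2\Delta$.
\end{enumerate}
This family is closed under taking subsets, and every feasible batch has at most $4\ell^{5/2}\le\sigma$ examples.

For $b\in\{\pm1\}^\ell$, let $D_b$ consist of the $\ell^2m$ examples with $z=b|_{\Gamma(t)}$. Let $D_b^\circ\subseteq D_b$ consist of those whose row satisfies $|\langle H_j,b\rangle|>2\Delta$. Every subset of $D_b^\circ$ satisfies (F2) with $h=b$. So by a Chernoff bound for each cell, a Poisson sample of $D_b^\circ$ at rate $p$ is infeasible with probability at most $\ell^2e^{-2\sqrt\ell/3}$.

\mypar{Privacy forces stability} Let $r(D)$ be the vector of inclusion probabilities $(\Pr[x\in\calS(D)])_{x\in\calX}$.

\begin{lemma}\label{lem:lip}
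For all $D$ and $x\notin D$, we have $\|r(D+x)-r(D)\|_1\le2p$.
\end{lemma}
\begin{proof}
Let $f$ be the sign pattern of $r(D+x)-r(D)$, and let $P$ and $Q$ be the laws of the noisy sum on $D+x$ and on $D$. Their means differ by the $\ell_1$ norm in question. Feasible batches have at most $\sigma$ examples, so $Q$ has variance at most $2\sigma^2$. Next,
\[1+\chi^2(P\|Q)=2\int_0^\infty\sup_E\{P(E)-\alpha Q(E)\}\,d\alpha,\]
so Lemma~\ref{lem:pairs} gives $\chi^2(P\|Q)\le\chi^2(P_p^+\|N_0)=p^2(e^{1/\sigma^2}-1)\le2p^2/\sigma^2$. By Cauchy--Schwarz, the means differ by at most $\sqrt{2\sigma^2\cdot2p^2/\sigma^2}=2p$.
\end{proof}

Let $y_j(b)$ be the expected number of examples of row $j$ in $\calS(D_b)$, divided by $4\ell^{3/2}$. Write $b^i$ for $b$ with coordinate $i$ flipped. At most $\Delta$ left vertices are adjacent to $i$, so $2\Delta\ell m$ additions and removals suffice to turn $D_b$ into $D_{b^i}$. By Lemma~\ref{lem:lip},
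\begin{equation}\label{eq:slow}
\frac1\ell\sum_j|y_j(b)-y_j(b^i)|\le\frac{2p\cdot2\Delta\ell m}{4\ell^{5/2}}\le\frac{2\Delta}\ell.
\end{equation}

\mypar{Feasibility forces some rows to be nearly empty} Call row $j$ \emph{blocked} for $b$ if $|\langle H_j,b\rangle|\le\Delta$. Let $S\subseteq D_b$ be feasible, with witness $h$ in (F2). Let $U$ be the set of left vertices $t$ that occur in $S$, and let $V=\{i:h_i\ne b_i\}$. The strings $h$ and $b$ agree on $\Gamma(t)$ for all $t\in U$, so \eqref{eq:mix} applies.

Every blocked row $j$ that occurs in $S$ has $|\langle H_j,h-b\rangle|>\Delta$. By orthogonality, $\sum_j\langle H_j,h-b\rangle^2=4\ell|V|$, so at most $4\ell|V|/\Delta^2$ blocked rows occur. Hence $S$ meets at most $|U|\cdot4\ell|V|/\Delta^2\le16\ell^3/\Delta^3$ cells in blocked rows. Applying (F1) and taking expectations over $S=\calS(D_b)$,
\begin{equation}\label{eq:blocked}
\frac1\ell\sum_jy_j(b)\,\one[j\text{ is blocked for }b]\le\frac{16\ell}{\Delta^3}.
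\end{equation}

\mypar{From blocked rows to all rows} From now on, $b\in\{\pm1\}^\ell$ and $i\in[\ell]$ are uniform and independent.

\begin{lemma}\label{lem:level}
There is an absolute constant $C$ such that for every $y:\{\pm1\}^\ell\to\mathbb{R}$ and every $j$,
\[\E\,y(b)\le\E[y(b)\mid j\text{ is blocked for }b]+C\sqrt\ell\;\E|y(b)-y(b^i)|.\]
\end{lemma}
\begin{proof}
Let the \emph{level} $L$ of $b$ be the number of coordinates where it agrees with $H_j$, so that $\langle H_j,b\rangle=2L-\ell$. Let $\psi(s)=\E[y(b)\mid L=s]$. The edge $\{b,b^i\}$ joins levels $s$ and $s+1$ with probability $e_s=\binom{\ell-1}s2^{-(\ell-1)}$. Given that it does, each endpoint is uniform on its level. Therefore
\[\sum_se_s\,|\psi(s+1)-\psi(s)|\le\E|y(b)-y(b^i)|.\]

Fix a level $s_0$ at which $j$ is blocked. Then $|2s_0-\ell|\le\Delta\le\sqrt\ell$, so $e_{s_0}$ and $e_{s_0-1}$ are at least $1/(C\sqrt\ell)$. Since the sequence $e_s$ is log-concave,
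\[\Pr[L>s]\le\sum_{s'\ge s}e_{s'}\le\frac{e_s}{e_{s_0}}\quad(s\ge s_0),\qquad\Pr[L\le s]\le\sum_{s'\le s}e_{s'}\le\frac{e_s}{e_{s_0-1}}\quad(s<s_0).\]
Telescoping from $s_0$ to $L$ gives $\E|\psi(L)-\psi(s_0)|\le C\sqrt\ell\sum_se_s|\psi(s+1)-\psi(s)|$. Thus $\E\,y(b)\le\psi(s_0)+C\sqrt\ell\,\E|y(b)-y(b^i)|$. Now average over $s_0$ according to the law of $L$ given that $j$ is blocked.
\end{proof}

Each row is blocked with the same probability $\omega=\Theta(\Delta/\sqrt\ell)=\Theta(\ell^{-1/10})$. We apply Lemma~\ref{lem:level} to each $y_j$, average over $j$, and use \eqref{eq:slow} and \eqref{eq:blocked}:
\[\frac{\E|\calS(D_b)|}{4\ell^{5/2}}=\frac1\ell\sum_j\E\,y_j(b)\le\frac{16\ell}{\Delta^3\omega}+\frac{2C\Delta}{\sqrt\ell}=O(\ell^{-1/10}).\]
In expectation, $D_b^\circ$ omits an $O(\ell^{-1/10})$ fraction of the $\ell^2m$ examples of $D_b$. So by Lemma~\ref{lem:lip} again,
\begin{equation}\label{eq:final}
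\E|\calS(D_b^\circ)|\le\E|\calS(D_b)|+2p\,\E|D_b\setminus D_b^\circ|=O(\ell^{5/2-1/10}).
\end{equation}

\mypar{Choosing the dataset} For general $K$, take $K$ disjoint copies of the universe, and call a batch feasible if its part in each copy is feasible. Let $D$ be the union of $D_{b_1}^\circ,\dots,D_{b_K}^\circ$, one in each copy, for independent uniform $b_1,\dots,b_K$.

Fix the data in all copies but one, and keep only that copy's part of the batch. The result is a sampler for a single copy. It satisfies the privacy hypothesis, because $f$ may be set to zero on the other copies. So \eqref{eq:final} applies to each copy, and $\E|\calS(D)|=O(K\ell^{5/2-1/10})$ on average over the strings. By Markov's inequality, some choice of the strings satisfies this bound (with a larger constant) and also has $n\ge K\ell^2m/2$.

For this choice $np=\Theta(K\ell^{5/2})=\Theta(K\sigma)$, and $\ell^{-1/10}=\Theta(\sigma^{-1/25})$. A Poisson sample is infeasible with probability at most $K\ell^2e^{-2\sqrt\ell/3}$. Since $\sqrt\ell=\Theta(\sigma^{1/5})$, this is below $0.01$ when $c_0$ is small and $\sigma$ is large.
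\end{proof}

\mypar{Tightness of the bound} Once $K$ exceeds a large constant, \eqref{eq:size} gives a batch of expected size $\Omega(np/\sigma)$ for every constraint under the same feasibility promise. So in this range of batch sizes, the fraction of a Poisson batch that the best sampler can guarantee lies between $\Omega(\sigma^{-1})$ and $O(\sigma^{-1/25})$. We have not determined the exponent, and the lower bound does not cover $np\to\infty$ with $\sigma$ fixed.

\mypar{Reusing batches} Theorem~\ref{thm:lower} concerns a single step, and can be circumvented by sharing a batch between steps. For $\sigma\ge1$, let $\calA$ run $k=\lceil\sigma^2\rceil$ adaptive noisy steps on one batch. It satisfies \eqref{eq:base} with noise multiplier $\sigma/\sqrt k\le1$ \cite{drs}, so Theorem~\ref{thm:main} allows $\frac q{1-q}=0.8p$. The order-$2$ R\'enyi divergence per step is then at most $p^2(e^{k/\sigma^2}-1)/k\le3.2\,p^2/\sigma^2$, within a constant factor of unconstrained Poisson sampling. The cost is that these $k$ steps share their sampling error.

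\subsection{Implementation of PLD Accounting}

No new privacy loss distribution is needed. Given a target privacy level and a number of steps, one chooses $p$ and $\sigma$ with any accountant for the Poisson sampled Gaussian mechanism. One then runs Algorithm~\ref{alg} with the rate $q$ from Theorem~\ref{thm:main} or Theorem~\ref{thm:load}. In both theorems $c(\sigma)$ may be replaced by the lower bound in \eqref{eq:c}. The guarantee involves neither $n$ nor an overflow probability, so it composes with other mechanisms in the usual way.

Steps that return $\bot$ count toward the total, and $\bot$ may be published. The rejected batches and the number of attempts must be kept secret, like the accepted batch. Since the same pair dominates every step, the query, the constraint and the rate (up to its allowed maximum) may all be chosen from earlier outputs. In particular, an analyst who sees $\bot$ too often can lower $q$ without changing the accounting.

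\begin{thebibliography}{99}

\bibitem{abadi} M.~Abadi, A.~Chu, I.~Goodfellow, H.~B. McMahan, I.~Mironov, K.~Talwar, and L.~Zhang. Deep learning with differential privacy. In \emph{CCS}, 2016.

\bibitem{afwz} N.~Alon, U.~Feige, A.~Wigderson, and D.~Zuckerman. Derandomized graph products. \emph{Computational Complexity}, 5, 1995.

\bibitem{ann} M.~R. Aminian, R.~Niazadeh, and P.~Nuti. Stationary online contention resolution schemes: Theory and applications to Bayesian online resource allocation. arXiv:2603.21532, 2026.

\bibitem{cvz} C.~Chekuri, J.~Vondr\'ak, and R.~Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. \emph{SIAM Journal on Computing}, 43(6), 2014.

\bibitem{chua} L.~Chua, B.~Ghazi, P.~Kamath, R.~Kumar, P.~Manurangsi, A.~Sinha, and C.~Zhang. Scalable DP-SGD: Shuffling vs.\ Poisson subsampling. In \emph{NeurIPS}, 2024.

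\bibitem{dongganesh} A.~Dong and A.~Ganesh. Privacy amplification for BandMF via $b$-min-sep subsampling. arXiv:2602.09338, 2026.

\bibitem{drs} J.~Dong, A.~Roth, and W.~J. Su. Gaussian differential privacy. \emph{Journal of the Royal Statistical Society, Series B}, 84(1), 2022.

\bibitem{fmt} V.~Feldman, A.~McMillan, and K.~Talwar. Counting on dummies: Privacy amplification with observable counts and truncated batches. arXiv:2610.42139, 2026.

\bibitem{fhy} N.~Fleming, M.~Hopkins, and Y.~Yoshida. Sensitivity and locality lower bounds via low-soundness label cover. arXiv:2604.02582, 2026.

\bibitem{fy} N.~Fleming and Y.~Yoshida. Sensitivity lower bounds for approximation algorithms. arXiv preprint, 2024.

\bibitem{ganesh} A.~Ganesh. Tighter privacy analysis for truncated Poisson sampling. arXiv:2508.15089, 2025.

\bibitem{kk} N.~Karmarkar and R.~M. Karp. An efficient approximation scheme for the one-dimensional bin-packing problem. In \emph{FOCS}, 1982.

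\bibitem{kelly} F.~P. Kelly. Loss networks. \emph{Annals of Applied Probability}, 1(3), 1991.

\bibitem{koskela} A.~Koskela, J.~J\"alk\"o, and A.~Honkela. Computing tight differential privacy guarantees using FFT. In \emph{AISTATS}, 2020.

\bibitem{liutalwar} J.~Liu and K.~Talwar. Private selection from private candidates. In \emph{STOC}, 2019.

\bibitem{mss} A.~W. Marcus, D.~A. Spielman, and N.~Srivastava. Interlacing families IV: Bipartite Ramanujan graphs of all sizes. In \emph{FOCS}, 2015.

\bibitem{sampford} M.~R. Sampford. Some inequalities on Mill's ratio and related functions. \emph{Annals of Mathematical Statistics}, 24(1), 1953.

\bibitem{zdw} Y.~Zhu, J.~Dong, and Y.-X. Wang. Optimal accounting of differential privacy via characteristic function. In \emph{AISTATS}, 2022.

\end{thebibliography}
\end{document}
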